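# FINITE-ITERATION DATA-PROCESSING INEQUALITIES FOR GAUSSIAN AND POISSON EM ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Designers of expectation-maximization (EM) algorithms favor small complete-data spaces on the strength of a comparison of asymptotic convergence factors. This paper determines what a smaller complete-data space (CDS) guarantees after finitely many iterations, for linear Gaussian and linear Poisson models with convex penalties. Contrary to an assertion of Fessler and Hero, a smaller CDS can trail a larger one at every iteration. For Gaussian data and Gaussian spaces we find the exact worst case: from a common starting point, the smaller CDS always achieves at least 3/4 of the improvement in the objective achieved by the larger, and this constant is best possible. For Poisson data and Poisson spaces, no constant fraction is guaranteed. If the complete-data means grow by a factor of at most $e^L$, then matching half of the improvement that the larger CDS makes in $n$ iterations takes $(1/2+o(1))Ln$ iterations in the worst case, as $L,n\to\infty$. We obtain the corresponding limit for every fraction. When also $n/L\to\infty$, the ordinary unpenalized EM algorithm of emission tomography attains the worst case for the fraction 1/2.

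## INTRODUCTION

An estimation problem usually admits many complete-data spaces, each with its own EM algorithm. Fessler and Hero [1] combined the convergence factor of [2] with a data-processing inequality for Fisher information, and concluded that a less informative CDS has a convergence factor at least as good. This principle has guided the design of algorithms in tomography [3, 4] and in statistics [5]. It describes the limit of many iterations, whereas image reconstructions are often stopped early. For that reason, Theorems 4 and 5 of [1] assert more for the linear Gaussian model: at every iteration and from every starting point, the smaller CDS has the higher likelihood and is nearer to the maximum-likelihood estimate.

We show below that those two assertions are false. This leaves open whether shrinking the CDS guarantees anything about the iterates that are actually computed. The global analyses in [6–8] bound the error of one algorithm by a divergence between the initial estimate and the solution. Such bounds improve when the CDS shrinks, but two upper bounds do not reveal which algorithm is ahead. We know of no valid earlier result that bounds the progress of one EM algorithm by the actual progress of another with a larger CDS, uniformly over problems and starting points.

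This paper gives such inequalities for linear Gaussian and linear Poisson models with arbitrary convex penalties, and shows that they are sharp. They involve neither the dimension nor a condition number. The two models behave differently. For Gaussian data, a smaller CDS forfeits at most a quarter of the improvement (Theorems 1–3). For Poisson data, it can be slower by a factor proportional to the logarithm of the growth of the image, and by no more (Theorems 4–6). Theorem 7 extends the guarantees, with other constants, to competitors that use partial M-steps and larger spaces of any distributional form.

We use three known tools: the proximal form of the EM algorithm [9], the five-point inequality of Csiszár and Tusnády [6], and the constant $1/4$ of Taylor, Hendrickx and Glineur [8] for the proximal point method. The new steps are bounds on how far an algorithm with a larger CDS can travel for a given improvement, and the constructions that attain those bounds.

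## COMPARING COMPLETE-DATA SPACES

Let the measurement $\mathbf Y$ have density $g(y;\theta)$. We seek to minimize
$$\Phi(\theta)=-\log g(y;\theta)+R(\theta),$$
where the penalty $R$ is closed and convex. It may take the value $+\infty$, so convex constraints are included. As in [1], a CDS $\mathbf X$ is admissible if the conditional law of $\mathbf Y$ given $\mathbf X$ does not involve $\theta$. Define
$$D(\bar\theta\|\theta)=\int f(x|y;\bar\theta)\log\frac{f(x|y;\bar\theta)}{f(x|y;\theta)}\,dx .$$
The EM iteration for $\mathbf X$ is then
$$\theta^{j}\in\arg\min_\theta\{\Phi(\theta)+D(\theta^{j-1}\|\theta)\}.\tag{1}$$
We assume that these minima are attained. Any minimizer may be chosen.

**Definition 1.** *A CDS $\mathbf X$ is* smaller *than $\tilde{\mathbf X}$ if $\tilde{\mathbf X}\to\mathbf X\to\mathbf Y$ is a Markov chain whose transition laws do not involve $\theta$.*

A tilde always marks the competing algorithm, which uses the larger CDS. The data-processing inequality gives $D\le\tilde D$. Both algorithms start at the same $\theta^0$, with $\Phi(\theta^0)<\infty$, and we compare their *gains*
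$$G(m)=\Phi(\theta^0)-\Phi(\theta^m),\qquad \tilde G(n)=\Phi(\theta^0)-\Phi(\tilde\theta^n).$$
For the competitor, put $\delta_j=\tilde G(j)-\tilde G(j-1)\ge0$ and $\ell_n=\sum_{j\le n}\sqrt{\delta_j}$. By the Cauchy–Schwarz inequality,
$$\ell_n^2\le n\,\tilde G(n).\tag{2}$$

## GAUSSIAN DATA

Let $\mathbf Y\sim N(\mathbf A\theta,\boldsymbol\Pi)$, with $\mathbf F_Y=\mathbf A'\boldsymbol\Pi^{-1}\mathbf A$ positive definite. A *Gaussian CDS* is an admissible CDS that is jointly normal with $\mathbf Y$, with mean linear in $\theta$ and fixed covariance. Its missing information is $\mathbf H=\mathbf F_X-\mathbf F_Y\ge0$, and $D(\bar\theta\|\theta)=\frac12\|\theta-\bar\theta\|_H^2$, where $\|v\|_H^2=v'\mathbf Hv$. Thus (1) is equivalent to
$$\mathbf H(\theta^{j-1}-\theta^j)\in\partial\Phi(\theta^j).\tag{3}$$
This class includes the iterative thresholding algorithm of [10].

A smaller CDS has $\mathbf H\le\tilde{\mathbf H}$. Conversely, every pair $0\le\mathbf H\le\tilde{\mathbf H}$ occurs. Take $\mathbf Z_1\sim N(\mathbf H^{1/2}\theta,\mathbf I)$ and $\mathbf Z_2\sim N((\tilde{\mathbf H}-\mathbf H)^{1/2}\theta,\mathbf I)$, independent of each other and of $\mathbf Y$, and set $\mathbf X=(\mathbf Y,\mathbf Z_1)$ and $\tilde{\mathbf X}=(\mathbf Y,\mathbf Z_1,\mathbf Z_2)$.

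For a counterexample to the assertions of [1], take $\mathbf A=\boldsymbol\Pi=\mathbf I$, $y=0$, $R=0$, and
$$\mathbf H=\begin{bmatrix}\tau^2&\tau\\ \tau&1\end{bmatrix}\le\tilde{\mathbf H}=\begin{bmatrix}2\tau^2&0\\0&2\end{bmatrix},\qquad\theta^0=\begin{bmatrix}1\\0\end{bmatrix}.$$
The maximum-likelihood estimate is $0$, and for $n\ge1$,
$$\|\theta^n\|=\frac{\tau}{\sqrt{1+\tau^2}}\Big(\frac{1+\tau^2}{2+\tau^2}\Big)^n,\qquad \|\tilde\theta^n\|\le(2\tau^2)^n .$$
For $\tau=1/10$, the smaller CDS is behind at every iteration. The argument in [1] fails because the ordering of two symmetric matrices need not pass to their powers. As $\tau\to0$, the ratio $\|\theta^m\|/\|\tilde\theta^n\|$ is unbounded for any fixed $m,n\ge1$. This is why we compare gains instead of remaining errors.

The following bound is given in [8] for a minimizer $\theta$. We need it for all $\theta$ and for singular $\mathbf H$, so we include a proof.

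**Lemma 1:** *For a Gaussian CDS and every $\theta$, $\ \Phi(\theta^m)-\Phi(\theta)\le\|\theta-\theta^0\|_H^2/(4m)$.*

Proof: Assume $\Phi(\theta)<\infty$. Put $e_j=\Phi(\theta^j)-\Phi(\theta)$ and
$$V_j=\frac{j}{2m-j}\,e_j+\frac{m-j}{(2m-j)^2}\,\|\theta^j-\theta\|_H^2 .$$
Fix $1\le j\le m$, and write $k=2m-j$, $v=\theta^{j-1}-\theta^j$ and $d=\theta^j-\theta$. By (3), $e_j\le v'\mathbf Hd$ and $e_j-e_{j-1}\le-\|v\|_H^2$. Weighting these two inequalities by $2m/(k(k+1))$ and $(j-1)/(k+1)$ gives
$$V_j-V_{j-1}\le-\frac{j(k+1)-m}{(k+1)^2}\,\|v-d/k\|_H^2\le0 .$$
Hence $e_m=V_m\le V_0$. □

Given a problem and a CDS for it, how badly can a reduction of that CDS perform? The answer is
$$\Gamma(m)=\max_\theta\Big\{\Phi(\theta^0)-\Phi(\theta)-\frac{\|\theta-\theta^0\|_{\tilde H}^2}{4m}\Big\}.\tag{4}$$

**Theorem 1:** *Every Gaussian CDS with $\mathbf H\le\tilde{\mathbf H}$ has $G(m)\ge\Gamma(m)$. Conversely, given $m$, $n$ and $\epsilon>0$, one can append one unpenalized parameter and one measurement, and choose two nested Gaussian spaces for the enlarged problem, so that the larger reproduces $\tilde G(1),\dots,\tilde G(n)$ to within $\epsilon$ while the smaller has gain at most $\Gamma(m)+\epsilon$ at iteration $m$.*

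Proof: The first claim follows from Lemma 1. For the second, let $\theta^*$ attain (4), and put $r=\|\theta^*-\theta^0\|_{\tilde H}$ and $E=\Phi(\theta^0)-\min\Phi$. If $r=0$, then $\Gamma(m)=E$, and an uncoupled parameter started at its optimum will do. Otherwise put $\sigma=r/(2m)$ and $h=\tilde{\mathbf H}(\theta^*-\theta^0)/r$. Then $(h'v)^2\le\|v\|_{\tilde H}^2$ for all $v$. Also $-\sigma h\in\partial\Phi(\theta^*)$, so
$$\Phi(\theta)+\sigma h'(\theta-\theta^0)\ge\Phi(\theta^*)+\sigma r\quad\text{for all }\theta.\tag{5}$$

Append a scalar $w$, with $w^0=0$, and an independent $N(\sqrt\tau\,w,1)$ measurement whose observed value is $-\sigma/\sqrt\tau$. Up to a constant, the objective becomes $\Phi(\theta)+\sigma w+\tau w^2/2$. For an increment $(v,\omega)$, choose the two missing-information forms to be
$$\frac{(h'v-\omega)^2}{1+\tau}\ \le\ \|v\|_{\tilde H}^2+\frac{\omega^2}{\tau}.$$
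Under the larger CDS the two parts of the problem decouple. The iterates $\tilde\theta^j$ are unchanged, and $w$ decreases by at most $\tau\sigma$ per iteration. It therefore adds between $0$ and $j\tau\sigma^2$ to $\tilde G(j)$.

Under the smaller CDS, put $u^j=h'(\theta^j-\theta^0)-w^j$. Stationarity in $w$ gives
$$u^j-u^{j-1}=(1+\tau)(\sigma+\tau w^j).$$
Monotonicity of the objective gives $\sigma w^j\le E$, so $\sigma u^m\le(1+\tau)m(\sigma^2+\tau E)$. By (5), the gain at iteration $m$ is at most
$$\Phi(\theta^0)-\Phi(\theta^*)-\sigma r+\sigma u^m\le\Gamma(m)+O(\tau),$$
since $\sigma r-m\sigma^2=r^2/(4m)$. Now take $\tau$ small. □

In the unpenalized setting of [1], this worst case has a simple interpretation. Extend $\tilde G$ to half-integers by letting $\tilde G(j+\frac12)$ be $\Phi(\theta^0)$ minus the minimum value in (1) at the competitor's iteration $j+1$.

**Theorem 2:** *Let $R=0$, and let $N$ be geometric on $\{1,2,\dots\}$ with mean $2m$. Then $\Gamma(m)=\mathrm E\{\tilde G(N/2)\}$, i.e., $m$ iterations with the smaller CDS are at least as good as a run with the larger CDS stopped at a geometric time of mean $m$.*

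Proof: Choose coordinates in which $\mathbf F_Y=\mathbf I$, $\tilde{\mathbf H}$ is diagonal, and the maximum-likelihood estimate is $0$. Consider a coordinate with initial value $d$ and diagonal entry $b$, and put $x=b/(1+b)$. It contributes $\frac12d^2(1-x^k)$ to $\tilde G(k/2)$, and $\frac12d^2\cdot2m/(2m+b)$ to $\Gamma(m)$. Finally, $\mathrm E\{x^N\}=b/(2m+b)$. □

Geometric averaging plays a similar role in the ordering of Markov chains [11]. By Theorems 1 and 2, the best constant $c$ in $G(m)\ge c\,\tilde G(n)$ for unpenalized problems is
$$\inf_{b>0}\ \frac{2m/(2m+b)}{1-(b/(1+b))^{2n}},$$
which equals $8/9$ for $m=n=1$.

For general penalties we can also state the worst case in terms of the competitor's gains alone. Let $q$ be the least concave function on $[0,\ell_n]$ with $q(\ell_j)\ge\tilde G(j)$ for $0\le j\le n$. Define
$$\psi(t)=\begin{cases}t,&0<t\le1/2,\\ 1-1/(4t),&t\ge1/2.\end{cases}$$

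**Theorem 3:** *Let the competitor use any Gaussian CDS at each iteration $j$, subject to $\mathbf H\le\alpha\tilde{\mathbf H}_j$ for some $\alpha>0$. Then*
$$G(m)\ \ge\ \max_{0\le z\le\ell_n}\Big\{q(z)-\frac{\alpha z^2}{4m}\Big\}\ \ge\ \psi\Big(\frac{m}{\alpha n}\Big)\,\tilde G(n).\tag{6}$$
*For $\alpha=1$, any $m$, and any prescribed $\delta_1\ge\dots\ge\delta_n>0$, two-parameter problems with a fixed larger CDS come arbitrarily close to these $\delta_j$ and to equality in the first inequality. The second is an equality when the $\delta_j$ are equal. In particular, a smaller Gaussian CDS always has $G(n)\ge\frac34\tilde G(n)$, and $\frac34$ is best possible for every $n$.*

Proof: Put $v_j=\tilde\theta^{j-1}-\tilde\theta^j$. By (3), $\delta_j\ge v_j'\tilde{\mathbf H}_jv_j\ge\|v_j\|_H^2/\alpha$. Hence $\|\tilde\theta^j-\theta^0\|_H\le\sqrt\alpha\,\ell_j$. For each $z\in[0,\ell_n]$, convexity then gives a convex combination $\theta$ of $\tilde\theta^0,\dots,\tilde\theta^n$ with gain at least $q(z)$ and with $\|\theta-\theta^0\|_H\le\sqrt\alpha\,z$. Lemma 1 yields the first inequality. For the second, use $q(s\ell_n)\ge s\tilde G(n)$ and (2), and maximize over $s\in[0,1]$.

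For prescribed nonincreasing $\delta_j$, the function $q$ is piecewise linear, with slope $\sqrt{\delta_j}$ on $[\ell_{j-1},\ell_j]$. Take the scalar problem with $R=-q$ on $[0,\ell_n]$ and $R=\infty$ elsewhere, and with $\theta^0=y=0$, $\mathbf F_Y=\tau$ and $\tilde{\mathbf H}=1$. At $\tau=0$, (3) is solved by $\tilde\theta^j=\ell_j$, and $\Gamma(m)$ is the middle member of (6). The iterates and $\Gamma(m)$ are continuous in $\tau$, so we may apply Theorem 1 with $\tau$ small and positive. If the $\delta_j$ are equal, then $q$ is linear and (2) is an equality. □

The prescribed sequences cover every gain curve of a fixed Gaussian CDS, apart from trailing zero increments. Indeed, (3) gives $\delta_{j+1}\le v_j'\tilde{\mathbf H}v_{j+1}\le\sqrt{\delta_j\delta_{j+1}}$. The factor $\alpha$ converts information into iterations: if the missing information is cut tenfold, then $\lceil n/10\rceil$ iterations achieve three quarters of what $n$ achieved before.

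## POISSON DATA

A *Poisson CDS* is a finite vector of independent Poisson counts $X_x$ with means
$$\lambda_x(\theta)=c_x'\theta+b_x,\qquad c_x\ge0,\quad b_x\ge0,\quad\theta\ge0 .$$
The indices are divided into classes $I_0,I_1,\dots$. Counts in $I_0$ are undetected. For $i\ge1$ we observe $Y_i=\sum_{x\in I_i}X_x$, whose mean is $\mu_i(\theta)$. This describes emission tomography [12]. With $\theta$ confined to a simplex, it also describes the estimation of mixture proportions.

The E-step computes the conditional means
$$P_x(\theta)=y_i\lambda_x(\theta)/\mu_i(\theta)\quad(x\in I_i,\ i\ge1),\qquad P_x(\theta)=\lambda_x(\theta)\quad(x\in I_0),$$
with $P_x=0$ in bins where $y_i=0$. Starting from $\bar\theta$, the M-step minimizes $\sum_x[\lambda_x(\theta)-\bar P_x\log\lambda_x(\theta)]+R(\theta)$, where $\bar P=P(\bar\theta)$. Writing $P=P(\theta)$, we have
$$D(\bar\theta\|\theta)=\sum_x\big[\bar P_x\log(\bar P_x/P_x)-\bar P_x+P_x\big].$$

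Two Poisson spaces are *nested* if $\mathbf X$ is obtained from $\tilde{\mathbf X}$ by merging counts within classes and discarding some undetected counts. Random relabeling of events reduces to this case, because splitting a count in fixed proportions leaves the algorithm unchanged. The competitor may choose a different $\tilde{\mathbf X}$ at each iteration. We assume that every mean of $\mathbf X$ is positive at $\theta^0$. A positive $P_x$ then remains positive under either algorithm. Below, sums over $i$ run over bins with $y_i>0$, and $\log_+$ is the positive part of the logarithm.

Let $\theta^+$ be the update of $\bar\theta$ for any Poisson CDS, and let $\Phi(\theta)<\infty$. First-order optimality of the M-step in the direction $\theta-\theta^+$ gives
$$\sum_x(\lambda_x-\lambda_x^+)+R(\theta)-R(\theta^+)\ge\sum_x\bar P_x(\lambda_x/\lambda_x^+-1),$$
where a quotient with the factor $\bar P_x=0$ is read as zero. Put $\beta_i=\mu_i(\theta)/\mu_i(\theta^+)$ and $S_i=y_i^{-1}\sum_{x\in I_i}\bar P_xP_x/P_x^+$. Since $\Phi=\sum_{x\notin I_0}\lambda_x-\sum_iy_i\log\mu_i+R$ up to a constant, we obtain
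$$\Phi(\theta)-\Phi(\theta^+)\ge\sum_iy_i(\beta_iS_i-1-\log\beta_i)+\sum_{x\in I_0}\Big[\frac{\bar P_xP_x}{P_x^+}-\bar P_x-P_x+P_x^+\Big].\tag{7}$$
Each bin term in (7) is at least $y_i\log S_i$. The next lemma is essentially that of [6].

**Lemma 2:** *If $\Phi(\theta)<\infty$, then $\Phi(\theta^m)-\Phi(\theta)\le D(\theta\|\theta^0)/m$.*

Proof: Apply (7) to $\mathbf X$. By Jensen's inequality, $y_i\log S_i\ge\sum_{x\in I_i}P_x\log(\bar P_x/P_x^+)$. Each undetected term is at least $P_x\log(\bar P_x/P_x^+)-\bar P_x+P_x^+$. Therefore
$$\Phi(\theta^+)-\Phi(\theta)\le D(\theta\|\bar\theta)-D(\theta\|\theta^+).$$
Sum over the iterations and use the monotonicity of $\Phi(\theta^j)$. □

We now limit the motion of the competitor, as seen through the smaller CDS. Let $P^j$ be the vector of conditional means of $\mathbf X$ at $\tilde\theta^j$, omitting the entries that vanish identically, and let $\mu_i^j=\mu_i(\tilde\theta^j)$.

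**Lemma 3:** *Each of the following is at most $\delta_j$:*
$$\sum_x\Big(\sqrt{P_x^j}-\sqrt{P_x^{j-1}}\Big)^2,\qquad\sum_x\frac{(P_x^j-P_x^{j-1})_+^2}{P_x^j},\qquad\frac12\sum_iy_i\log_+^2\frac{\mu_i^{j-1}}{\mu_i^j}.$$

Proof: Apply (7) to $\tilde{\mathbf X}$ with $\theta=\bar\theta=\tilde\theta^{j-1}$. Then $y_iS_i=\sum_{x\in I_i}\bar P_x^2/P_x^+$, and the undetected terms are $(\bar P_x-P_x^+)^2/P_x^+$. By the Cauchy–Schwarz inequality, merging and discarding can only decrease these sums. So the inequality remains true with $\bar P=P^{j-1}$ and $P^+=P^j$.

Each undetected term dominates its counterparts in the first two displayed sums. In bin $i$, let $p=\bar P/y_i$ and $p^+=P^+/y_i$. These are probability vectors, and $S_i=1+\sum(p-p^+)^2/p^+$. The first bound follows from
$$\log S_i\ge\sum p\log(p/p^+)\ge\sum(\sqrt p-\sqrt{p^+})^2 .$$
For the second, put $c=\sum(p^+-p)_+^2/p^+$ and $\nu=\sum(p^+-p)_+=\sum(p-p^+)_+$, so that $c\le\nu\le1$. The entries with $p>p^+$ contribute at least $\nu^2$ to $S_i$. Hence $S_i\ge1+c+c^2\ge e^c$. The third bound follows from $S_i\ge1$ and $\beta-1-\log\beta\ge\frac12\log_+^2\beta$. □

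Define the logarithmic growth of the means of $\mathbf X$ along the competitor's path by
$$\Lambda_n=\max_x\ \log_+\frac{\lambda_x(\tilde\theta^n)}{\lambda_x(\theta^0)} .$$

**Theorem 4:** *For nested Poisson spaces and all $m,n\ge1$,*
$$G(m)\ge\tilde G(n)-\frac1m\Big[\frac{\Lambda_n}{4}\Big(\ell_n+\sqrt{\tilde G(n)}\Big)^2+4\ell_n^2\Big]\ge\Big(1-\frac{\Lambda_n(\sqrt n+1)^2+16n}{4m}\Big)\tilde G(n).\tag{8}$$

Proof: Put $\Delta_x=\sqrt{P_x^n}-\sqrt{P_x^0}$. Lemma 3 and the triangle inequality give
$$\sum_x\Delta_x^2\le\ell_n^2,\qquad\sum_iy_i\log_+^2(\mu_i^0/\mu_i^n)\le2\ell_n^2.\tag{9}$$

The positive part of $\Delta$ obeys a better bound. Let $d_{xj}=(P_x^j-P_x^{j-1})_+/\sqrt{P_x^j}$. Solving a quadratic inequality gives $\sqrt{P_x^j}\le d_{xj}/2+(P_x^{j-1}+d_{xj}^2/4)^{1/2}$. By induction, using $\sqrt{(a+b)^2+c^2}\le a+\sqrt{b^2+c^2}$ for $a\ge0$,
$$\Delta_x\le\tfrac12\sum_jd_{xj}+\tfrac12\Big(\sum_jd_{xj}^2\Big)^{1/2}.$$
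Since $\sum_xd_{xj}^2\le\delta_j$, it follows that
$$\Big(\sum_x(\Delta_x)_+^2\Big)^{1/2}\le\tfrac12\Big(\ell_n+\sqrt{\tilde G(n)}\Big).\tag{10}$$

Next we use an inequality of a familiar kind [13]. For $a,b>0$,
$$a\log(a/b)-a+b\le2(\sqrt a-\sqrt b)^2+(\sqrt a-\sqrt b)_+^2\log(a/b).\tag{11}$$
With $s=\sqrt{a/b}$, this says that $(s-1)(3s-1)$ is at least $2s^2\log s$ when $s\le1$, and at least $2(2s-1)\log s$ when $s\ge1$. The two cases follow from $\log s\le(s-1)(3-s)/2$ and $\log s\le(s^2-1)/(2s)$, respectively.

We have $\log(P_x^n/P_x^0)\le\Lambda_n+\log_+(\mu_i^0/\mu_i^n)$ for $x$ in bin $i$, and the last term is absent for $x\in I_0$. Write $\sum_{x\in I_i}(\Delta_x)_+^2=y_ih_i$, where $0\le h_i\le1$. By (9) and the Cauchy–Schwarz inequality, $\sum_iy_ih_i\log_+(\mu_i^0/\mu_i^n)\le\sqrt2\,\ell_n^2$. Summing (11) over $x$ and using (9) and (10),
$$D(\tilde\theta^n\|\theta^0)\le(2+\sqrt2)\,\ell_n^2+\frac{\Lambda_n}{4}\Big(\ell_n+\sqrt{\tilde G(n)}\Big)^2 .$$
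Apply Lemma 2 with $\theta=\tilde\theta^n$, and then (2). □

The quantity $\Lambda_n$ is at most the logarithm of the largest growth factor of a pixel, or zero if no pixel grows. For $p$ mixture proportions started from the uniform distribution, $\Lambda_n\le\log p$. The spaces of [4] transfer part of the background to each pixel, so that their nonconstant means are proportional to $\theta_k+o_k$, with offsets $o_k$. If these offsets are positive, then $\Lambda_n\le\max_k\log(1+\tilde\theta_k^n/o_k)$ for every initial image.

## POISSON WORST CASE

Is the factor $\Lambda_n$ a defect of the proof? This section shows that it is not. Let $W(m,n,L)$ be the infimum of $G(m)/\tilde G(n)$ over all Poisson problems, convex penalties and nested Poisson spaces for which $\tilde G(n)>0$ and $\Lambda_1,\dots,\Lambda_n\le L$.

**Theorem 5:** *If $L\to\infty$, $n\to\infty$ and $m/(Ln)\to t\in(0,\infty)$, then*
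$$W(m,n,L)\to\psi_P(t)=\begin{cases}1/(1+e^{1/t-2}),&t\le1/2,\\ 1-1/(4t),&t\ge1/2.\end{cases}$$
*In particular, the worst-case number of iterations needed to achieve half of the competitor's gain is $(1/2+o(1))Ln$.*

Proof: We first bound $W$ from below. Measure gains in units of $\tilde G(n)$. Let $a$ be the piecewise linear function on $[0,1]$ with $a(\tilde G(j))=\ell_j/\sqrt n$. Then $a(0)=0$ and $a\le1$. Each nonzero step contributes $1/n$ to $\int a'^2$, so $\int_0^1a'^2\le1$. Consecutive node values differ by at most $n^{-1/2}$. Applying the first inequality in (8) at each $j\le n$ therefore gives
$$z\le\rho+a(z)^2/(4t)\qquad(0\le z\le1),$$
for a positive number $\rho=G(m)+o(1)$, where the $o(1)$ is uniform over problems. Taking $z=1$ gives $\rho\ge1-1/(4t)$, which settles $t\ge1/2$.

For $t<1/2$ we may assume $\rho<1/2$. Define
$$a_*(z)=z\sqrt{t/\rho}\quad(z\le2\rho),\qquad a_*(z)=2\sqrt{t(z-\rho)}\quad(z\ge2\rho).$$
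This function is increasing, concave and continuously differentiable, and $a\ge a_*$ on $[2\rho,1]$. Integration by parts gives
$$\int_0^1a_*'(a-a_*)'=a_*'(1)\,(a-a_*)(1)-\int_{2\rho}^1a_*''\,(a-a_*)\ge0 .$$
Consequently
$$1\ge\int_0^1a'^2\ge\int_0^1a_*'^2=t\Big(2+\log\frac{1-\rho}{\rho}\Big),$$
which is $\rho\ge\psi_P(t)$.

For the matching example, fix $t'>t$, and put $\sigma=1/(t'n)$, $\eta=\max(\sigma,2/n)$ and $U=2e^{1/t'}$. Define the concave function
$$\phi(z)=2\eta\sqrt z\quad(z\le1),\qquad\phi(z)=2\eta+\sigma(z-1)\quad(z\ge1).$$
Let $\theta=(u,w)$ and $\theta^0=(Ue^{-L},0)$. Take a measurement with constant mean, and the penalty $R=\sigma w-\phi(u+w)$ on $[0,U]^2$. Let $\mathbf X$ consist of the measurement and an undetected count with mean $u$. Let $\tilde{\mathbf X}$ also contain an undetected count with mean $w$.

For $\mathbf X$, minimizing over $w$ reduces the objective to $-(2\eta-\sigma)-\sigma u$. Thus $u^j=u^{j-1}/(1-\sigma)$, and $u^m=U\exp(-L+(t/t'+o(1))L)\to0$. Hence $G(m)\le2\eta-\sigma+o(\eta)$.

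For $\tilde{\mathbf X}$, transferring mass from $w$ to $u$ lowers the M-step objective. So $w$ remains $0$, and the update satisfies $1-u/u^+\in\partial\phi(u^+)$. When $u^+<1$, this gives $\sqrt{u^+}\ge\sqrt u+\eta/2$. When $u^+>1$, it gives $u^+=u/(1-\sigma)$. It follows that $u$ reaches $1$ within $\lceil2/\eta\rceil\le n$ iterations, and that
$$(1-\sigma)^{-(n-\lceil2/\eta\rceil)}\le\tilde u^n\le(1-\sigma)^{-n}<U$$
for large $n$. The iterates increase, so $\Lambda_j\le L$ for $j\le n$. Moreover, $\tilde G(n)=2\eta+\sigma(\tilde u^n-1)-o(\eta)$.

If $t'\ge1/2$, then $\eta=2/n$, and the ratio of gains is at most $1-1/(4t')+o(1)$. If $t'<1/2$, then $\eta=\sigma$ and $\tilde u^n\ge e^{1/t'-2}-o(1)$, so the ratio is at most $1/(1+e^{1/t'-2})+o(1)$. Let $t'\downarrow t$. □

That example places the whole objective in the penalty. The same slowdown occurs for ordinary maximum likelihood. By the *standard CDS* we mean the detected counts, separated by bin and by source (pixel or background).

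**Theorem 6:** *For every $\rho\in(0,1/2]$ and $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Whenever $L\ge C$ and $n\ge CL$, there is an unpenalized two-pixel problem, with integer counts and a positive initial image, for which $\Lambda_1,\dots,\Lambda_n\le L$ and*
$$G(m)<\rho\,\tilde G(n)\qquad\text{for all }m\le(1-\epsilon)\rho Ln .$$
*Here $\mathbf X$ is the standard CDS, and $\tilde{\mathbf X}$ adds the undetected counts of one pixel. For $\rho=1/2$ this matches Theorem 4.*

Proof: Put $s=(2-\epsilon)\rho<1$, $\eta=2/n$ and $\sigma=\eta/s$. Let $\theta=(u,w)$, $z=u+w$ and $\theta^0=(2e^{-L},L^{-4})$. Take $J$ bins with means $(\sigma/J)(z+b_i)$ and counts $y_i$, and one further bin with mean $(1-\sigma)u+B$ and count $B/(1-\sigma)$. Let the extra undetected count in $\tilde{\mathbf X}$ have mean $Bw$. With $\varphi(z)=\sum_{i\le J}y_i/(z+b_i)$, both algorithms update
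$$u^+=u\Big(\varphi(z)+\frac{B}{B+(1-\sigma)u}\Big).$$
The other pixel follows $w^+=w\varphi(z)/\sigma$ for $\mathbf X$, and $w^+=w(\varphi(z)+B)/(\sigma+B)$ for $\tilde{\mathbf X}$.

Since $z^{-1/2}=\pi^{-1}\int_0^\infty b^{-1/2}(z+b)^{-1}db$, we can choose $b_i>0$ and rational $y_i>0$ so that $\varphi(z)\to\eta/\sqrt z$ locally uniformly on $(0,\infty)$. Let $B\to\infty$ as well, with $B/(1-\sigma)$ an integer. Up to a constant, the log-likelihood tends to $2\eta\sqrt z-\sigma w$, and the updates tend to
$$u^+=u(1+\eta/\sqrt z),\qquad w^+=ws/\sqrt z\ \ \text{for }\mathbf X,\qquad w^+=w\ \ \text{for }\tilde{\mathbf X}.\tag{12}$$
For fixed $L$ and $n$, only finitely many iterations are involved, so it suffices to prove strict inequalities for (12). The counts can then be made integers by multiplying them, the backgrounds and $\theta^0$ by a common factor, which changes neither the ratio of gains nor $\Lambda_j$. Below, $o(1)$ refers to $C\to\infty$.

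Consider $\tilde{\mathbf X}$ first. By (12), $\sqrt{u^+}\le\sqrt u+\eta/2$. Hence $\tilde u^n<2$ and $\Lambda_j<L$ for $j\le n$. Put $\xi(u)=\eta/\sqrt{u+w^0}$. Because $\xi$ decreases, each iteration covers at least one unit of the first integral below. Using $1/\log(1+\xi)\le1/\xi+1/2$,
$$n\le\int_{u^0}^{\tilde u^n}\frac{du}{u\log(1+\xi(u))}\le\int_{u^0}^{\tilde u^n}\Big(\frac{\sqrt u+L^{-2}}{\eta}+\frac12\Big)\frac{du}{u}\le n\sqrt{\tilde u^n}+\frac{n}{2L}+\frac L2 .$$
Therefore $\tilde u^n\ge1-o(1)$ and $\tilde G(n)\ge2\eta(1-o(1))$.

Now consider $\mathbf X$, and put $\kappa_j=s/\sqrt{z^j}=w^{j+1}/w^j$. Since $w^+\le s\sqrt w$, we always have $w^j\le s^2$. If $z^j\ge s^2$, then $z^{j+1}\ge\kappa_jz^j\ge s^2$. So $\kappa_j>1$ only during an initial run of iterations, and the product of those $\kappa_j$ is at most $s^2/w^0\le L^4$. Also,
$$u^{j+1}/u^j=1+\sigma\kappa_j\le(1+\sigma)\max(1,\kappa_j).$$
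For $m\le(1-\epsilon)\rho Ln$ we have $\sigma m\le(1-\epsilon/2)L$, so $u^m\le2L^4e^{-\epsilon L/2}=o(1)$. The limiting log-likelihood is nonnegative at $\theta^0$, and is everywhere at most $\eta s+\sigma u$. Hence $G(m)\le\eta(s+o(1))$, and
$$G(m)/\tilde G(n)\le(1-\epsilon/2)\rho+o(1)<\rho .\qquad\square$$

The mechanism is simple. Both pixels can explain certain faint measurements. The larger CDS nearly freezes the second pixel, so those measurements drive the first out of its tiny initial value. The smaller CDS lets the second pixel explain them quickly, and the first must then grow at a slow exponential rate.

## GENERALIZED EM ALGORITHMS

The competitor need not solve its M-steps, and its spaces need not be Gaussian or Poisson. Suppose only that at iteration $j$ it chooses some admissible CDS and takes a generalized EM step, meaning that
$$\Phi(\tilde\theta^j)+\tilde D_j(\tilde\theta^{j-1}\|\tilde\theta^j)\le\Phi(\tilde\theta^{j-1}).$$
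Its choices may depend on the data and on complete knowledge of the solution.

**Theorem 7:** *Suppose that $D\le\alpha\tilde D_j$ for every $j$, as holds with $\alpha=1$ if $\mathbf X$ is smaller than each of the competitor's spaces. If $\mathbf X$ is a Gaussian CDS, then*
$$G(m)\ge\psi\Big(\frac{m}{2\alpha n}\Big)\,\tilde G(n).$$
*If $\mathbf X$ is a Poisson CDS whose means are positive at $\theta^0$, and $\Lambda^*=\max_x\log_+(P_x^n/P_x^0)$, then*
$$G(m)\ge\Big(1-\frac{\alpha(2+\Lambda^*)n}{m}\Big)\tilde G(n).$$

Proof: We have $D(\tilde\theta^{j-1}\|\tilde\theta^j)\le\alpha\delta_j$. In the Gaussian case this says that $\|v_j\|_H^2\le2\alpha\delta_j$, so the proof of (6) applies with $2\alpha$ in place of $\alpha$. In the Poisson case it gives $\sum_x\big(\sqrt{P_x^j}-\sqrt{P_x^{j-1}}\big)^2\le\alpha\delta_j$. Then $\sum_x\Delta_x^2\le\alpha\ell_n^2$, and (11) gives $D(\tilde\theta^n\|\theta^0)\le\alpha(2+\Lambda^*)\ell_n^2$. Apply Lemma 2 and (2). □

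For convex objectives in these two models, the preference for small complete-data spaces thus has a finite-iteration justification, although a weaker one than was asserted in [1]. The worst-case price is a constant for Gaussian data and a logarithmic factor for Poisson data. Two limitations remain. For unpenalized Poisson problems, we have identified the exact constant only at half of the competitor's gain. Also, the algorithm with the smaller CDS must update all parameters together. The space-alternating algorithm of [1] is therefore not covered, and cyclic updates can lose a factor proportional to the number of parameters even for quadratic objectives [14].
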